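# Some Undecidability Results on the Inference of Best Grammars

Claude

*Autonomous unpublished manuscript*

We ask when a complexity measure can be chosen so that the best grammars for successive samples strongly approach the correct one, in Feldman's sense. For positive and negative data in a prescribed order, it is always enough to change the way size is traded against derivational complexity, although the change cannot in general be made effective. For positive data we give a necessary and sufficient condition, and show that additive measures do as well as any rule which ignores the order of the data. Whether an effective measure exists is then a $\Pi^1_1$-complete question, and whether any measure exists is complete for $\Sigma^0_2$ games. Both bounds are attained by finite state grammars over one letter whose languages omit at most three nonempty strings.

## 1. INTRODUCTION AND DEFINITIONS

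Feldman (1972) describes two kinds of inference machine. One kind *strongly approaches* a grammar: it returns infinitely often to a correct guess and eventually abandons each wrong one. The other kind always guesses the *best* grammar for the current sample, as judged by a complexity measure. He remarks that natural measures fail to give strong approachability. His machine for combining the two strategies retains neither guarantee in full. Is the fault in the particular measures, or in the policy of choosing the best grammar?

The answer depends on the data. Section 2 treats positive and negative data. We show that any given notions of size and derivational complexity will serve, provided that the second is discounted heavily enough. For the general rewriting systems and computable presentations, the oracles able to compute a suitable discount are exactly those of hyperimmune degree.

Section 3 treats positive data in arbitrary order and characterizes the classes for which some measure succeeds. An effective measure exists for every decidable class of infinite languages in which no difference $L-L'$ consists of a single string. Section 4 locates the general problem exactly. It is enough to consider $a^+$ together with languages that omit $k$ of its strings. For $k=1$ a measure exists only when the class is finite. For $k=2$ the question is $\Pi^1_1$-complete. For $k=3$ it is complete for $\Sigma^0_2$ games, and hence neither $\Pi^1_1$ nor $\Sigma^1_1$. No effective class of rewriting systems poses a harder question.

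Success of the "infinitely often" kind is known to be very widely attainable. Osherson, Stob and Weinstein (1986) obtain it, as *partial identification*, for all recursively enumerable languages. Gao, Stephan and Zilles (2015) combine it with several kinds of approximation. Kleinberg and Wei (2025) obtain it for every countable class of infinite languages, with guesses that are eventually subsets of the target. These learners can react to the order of the data, which a best grammar cannot do. Feldman and Shields (1977) study best programs for functions.

For identification in the limit, dependence on order can always be removed (Fulk, 1990). There is also a criterion in terms of finite sets (Angluin, 1980), and it is enough to succeed on computable texts (Blum and Blum, 1975). The identifiable and the matchable classes form arithmetical index sets (Beros, 2014). We will see that strong approach by best grammars behaves differently in all of these respects. We know of no earlier characterization of it, or of partial identification without memory of order.

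Fix a finite terminal alphabet. A *grammar* is a general rewriting system (grs). A *class* $\mathcal C$ is a set of grammars, listed in order of length as $G_0,G_1,\ldots$, and we write $L_i=L(G_i)$. The *first index* of a language $K$ of the class is the least $i$ with $L_i=K$. The class is *effective* if the list is computable. It is a *class of drs* (decidable rewriting systems) if, in addition, $y\in L_i$ is decidable from $y$ and $i$.

A *text* for $L$ is an infinite sequence containing exactly the strings of $L$, possibly with repetitions. An *informant* for $L$ is a sequence containing every string, signed according to its membership in $L$. In either case the *sample* $S_t$ is the set of the first $t$ items, and $S_t^+$ is the set of its positive strings.

**Definition 1.1** (Feldman). Guesses $A_1,A_2,\ldots$ in $\mathcal C$ *strongly approach* $L$ if the following hold.

(a) Each $y\in L$ belongs to $L(A_t)$ for all large $t$.

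(b) Each grammar $H$ with $L(H)\not\subseteq L$ is guessed only finitely often.

(c) Some grammar for $L$ is guessed infinitely often.

**Definition 1.2.** A *measure* on $\mathcal C$ consists of three functions with nonnegative rational values.

C1. The *combining function* $\gamma$ is increasing and unbounded in each of its two arguments.

C2. The *intrinsic complexity* $c(G)$ is positive, and only finitely many grammars have $c(G)$ below any given bound.

C3. The *derivational complexity* $d(S,G)$ of a finite set $S$ is defined exactly when $S\subseteq L(G)$.

We call $c$ *effective* if it is computable and the finite sets in C2 can be computed from the bound. We call $d$ *effective* if it is partial computable and "$d(S,G)$ is defined and at most $m$" is decidable. The measure is *effective* if $c$ and $d$ are effective and $\gamma$ is computable. This is the case Feldman considers.

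The *best grammar* for $S$ is the first $G$ that minimizes $\gamma(c(G),d(S,G))$. It exists whenever $S$ lies in a language of the class. For an effective measure on an effective class it can be computed from $S$ (Feldman, 1972, Theorem 3.5). One searches for any grammar that generates $S$, and its complexity bounds both $c$ and $d$ for all competitors.

With an informant, call a grammar *refuted* at time $t$ if it derives a negative string of $S_t$ in at most $t$ steps. The guess at time $t$ is the best unrefuted grammar for $S_t^+$. This is Feldman's machine $M^-$ with a definite schedule of rejections, and it is computed in the same way.

**Lemma 1.3.** *Best grammars always satisfy* (a). *Through an informant they also satisfy* (b), *and they satisfy* (c) *if $c(A_t)$ is below some fixed bound for infinitely many $t$.*

**Proof.** The guess $A_t$ generates $S_t^+$, which gives (a). Through an informant, any grammar generating a string outside $L$ is eventually refuted, which gives (b). If $c(A_t)$ is bounded on an infinite set of times, then by C2 some grammar is guessed infinitely often. By (a) and (b) it generates $L$. ∎

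## 2. BEST GRAMMARS FROM AN INFORMANT

In this section the class is effective, and effective complexities $c$ and $d$ are given. For example, $c$ may be the length of the grammar and $d$ the mean number of derivation steps per letter, as in Feldman's Remark 3.1. Only the combining function is at our disposal.

Let $p:\mathbb N\to\mathbb N$ be strictly increasing with $p(0)=0$. Let $g$ be the piecewise linear function with $g(p(k))=k$, and put
$$\gamma_p(c,d)=c+g(d).$$
Note that $0\le g(x)\le x$. We say that $f$ *dominates* $p$ if $p(k)\le f(k)$ for all large $k$.

**Theorem 2.1.** *Let $I$ be an informant for $L(G)$, where $G\in\mathcal C$. If no function computable from $I$ dominates $p$, then the best grammars under $\gamma_p$ strongly approach $L(G)$ through $I$.*

**Proof.** By Lemma 1.3 it is enough to bound $c(A_t)$ infinitely often. Call $H$ *$n$-cheap* at time $t$ if it is unrefuted and $d(S_t^+,H)\le n$.

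*Case 1.* For some $H$ and $n$, the grammar $H$ is $n$-cheap infinitely often. At those times $c(A_t)\le c(H)+g(n)$, as required.

*Case 2.* Otherwise, for each $n$ there is a first time $t(n)\ge n$ at which no $H$ with $c(H)\le c(G)+n+1$ is $n$-cheap. This time can be computed from $I$. So can a nondecreasing integer function $f$ with $f(n)\ge d(S^+_{t(n)},G)$.

There are infinitely many $n$ such that
$$g(f(n))\le g(n)+1. \tag{1}$$
If not, taking $n=p(k)$ gives $p(k+1)<f(p(k))$ for all $k$ from some $k_0$ on. Iterating $f$ from $p(k_0)$ then produces a function computable from $I$ that dominates $p$.

Take $n$ satisfying (1), and put $t=t(n)$. Since $G$ is never refuted,
$$c(A_t)+g(d(S_t^+,A_t))\le c(G)+g(n)+1. \tag{2}$$
In particular $c(A_t)\le c(G)+n+1$, so $A_t$ is not $n$-cheap. Hence $d(S_t^+,A_t)>n$, and (2) gives $c(A_t)\le c(G)+1$. ∎

Intuitively, at certain times every grammar small enough to compete has a derivational complexity of at least $n$. If $g$ is nearly flat from $n$ up to the complexity of $G$, no competitor can make up for much extra size.

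**Corollary 2.2.** *There is one combining function under which the best grammars strongly approach every language of $\mathcal C$ through its length-lexicographic informant. This holds even when $\mathcal C$ consists of all the grs.*

**Proof.** Only countably many functions are computable from these informants. Choose $p$ to outgrow them all. ∎

The next theorem shows how far from computable the combining function must be. An oracle has *hyperimmune degree* if it computes a function that no computable function dominates. Gao and Stephan (2014) met these degrees in studying consistent partial identification of recursive functions by unrestricted learners. Our negative argument adapts the diagonalization of Rabin (1960).

**Theorem 2.3.** *Let $\mathcal C$ consist of all the grs, and let $X$ be an oracle. The following are equivalent.*

(i) *$X$ computes a combining function under which the best grammars strongly approach the presented language through every computable informant.*

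(ii) *$X$ has hyperimmune degree.*

**Proof.** If (ii) holds, $X$ computes a strictly increasing $p$ with $p(0)=0$ that no computable function dominates. Theorem 2.1 gives (i).

Suppose (ii) fails, and let $\gamma$ be computable from $X$. List the strings in length-lexicographic order as $y_1,y_2,\ldots$. For each of the $2^t$ ways of signing $y_1,\ldots,y_t$, the best grammar and its derivational complexity can be computed from $X$. All these complexities are therefore at most $b(t)$, for some computable nondecreasing function $b$.

We define a recursive language $L$ in stages. At stage $s$, let $P$ be the set of strings already put into $L$. Look for an uncancelled index $i$ such that
$$2i+2\le s\quad\text{and}\quad d(P\cup\{y_s\},G_i)\le b(2s).$$
If there is one, cancel the least such $i$ and leave $y_s$ out of $L$. Otherwise put $y_s$ into $L$.

Present $L$ in the order $y_1,y_2,\ldots$, and suppose $L_i=L$. A cancelled grammar generates a string outside $L$, so $i$ is never cancelled. Let $t\ge4i+4$. At most $t/2$ of the first $t$ strings are left out. Thus the last stage $s\le t$ at which a string was put in satisfies $s\ge t/2\ge2i+2$. Nothing was cancelled at that stage, so
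$$d(S_t^+,G_i)=d(S_s^+,G_i)>b(2s)\ge b(t).$$
Hence $A_t\ne G_i$. Every grammar for $L$ is guessed only finitely often, and (c) fails. ∎

**Remark 2.1.** Since $c$ and $d$ were arbitrary, no effective measure has the property in (i). On the other hand, almost every oracle has hyperimmune degree, by a theorem of Martin (see Downey and Hirschfeldt, 2010). Almost every sequence of coin tosses therefore computes a combining function that has it.

## 3. BEST GRAMMARS FROM TEXT

We now allow the whole measure to be chosen, and require it to work for every order of presentation. A guessing rule *succeeds* on $\mathcal C$ if it strongly approaches every language of $\mathcal C$ through each of its texts. A measure succeeds if its best grammars do. A measure is *additive* if the quantity minimized has the form
$$c(G)+\sum_{y\in S}d(y,G),$$
with one charge for the grammar and a separate charge for each string.

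**Definition 3.1.** A *marking* of $\mathcal C$ assigns to each language $K$ of the class a finite set $F_K\subseteq K$. The language $K$ *claims* a sample $S$ if $F_K\subseteq S\subseteq K$. A text for $L$ is *hidden* if, for every large $t$, the sample $S_t$ is claimed by some language $K\subsetneq L$ of the class. The marking is *adequate* if no text for a language of the class is hidden.

**Theorem 3.2.** *For any class $\mathcal C$ the following are equivalent.*

(i) *Some function of the sample and the time, not necessarily computable, succeeds on $\mathcal C$.*

(ii) *$\mathcal C$ has an adequate marking.*

(iii) *Some additive measure succeeds on $\mathcal C$.*

*The measure in* (iii) *can be chosen so that only one grammar is guessed infinitely often, and all late guesses generate subsets of the presented language.*

**Proof.** Clearly (iii) implies (i).

Assume (i). Write the function as $M(S,r)$, where $r=t-|S|$ is the number of repetitions so far. Suppose $K$ is a language of the class and $K\subsetneq L_i$. We assert that there are a finite $F\subseteq K$ and a number $r_0$ such that
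$$M(S,r)\ne G_i\quad\text{for all samples }S\text{ with }F\subseteq S\subseteq K\text{ and all }r\ge r_0. \tag{3}$$
Otherwise any finite sequence of strings from $K$ could be prolonged to one on which $M$ guesses $G_i$. One would append the missing strings of a suitable $S$, and then enough repetitions. Alternating such prolongations with the successive strings of $K$ would give a text for $K$ violating (b).

Let $K$ have first index $j$. Let $F_K$ be the union of the sets $F$ in (3) over all $i\le j$ with $K\subsetneq L_i$. Let $r_K$ be an upper bound for the corresponding numbers $r_0$.

Suppose that a text for $L$ is hidden under this marking. Then $L$ is infinite, since otherwise the sample would eventually equal $L$. Delete all repetitions from the text. It remains hidden, so $S_t$ is claimed by some $K_t\subsetneq L$ for each large $t$. For each such $t$, insert $r_{K_t}$ copies of the first string just before the $t$th string.

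In the resulting text, at least $r_{K_t}$ repetitions have occurred whenever the sample is $S_t$. A fixed proper subset of $L$ contains only finitely many of the $S_t$, so the first index of $K_t$ tends to infinity. By (3), each grammar for $L$ is guessed only finitely often. This contradicts (c) and proves (ii).

Now assume (ii). Give a string $y$ the weight $w(y)=|y|+1$, and let $w(F)$ be the total weight of a finite set $F$. Enlarging the sets $F_K$ preserves adequacy, so we may arrange two further properties.

(α) If $K'$ has a smaller first index than $K$, and $K\not\subseteq K'$, then $F_K\not\subseteq K'$.

(β) Only finitely many $K$ have $w(F_K)$ below any given bound.

Property (α) requires finitely many additions to each $F_K$. For (β), take $F_K=K$ when $K$ is finite, and make $|F_K|$ at least the first index of $K$ otherwise.

Choose, one language at a time, rationals $\rho(K)\in(0,1)$ such that $K\subsetneq K'$ implies $\rho(K)<\rho(K')$. If $L_i=K$ and $K$ has first index $j$, put
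$$c(G_i)=w(F_K)+\rho(K)+(i-j),\qquad d(y,G_i)=\begin{cases}w(y),&y\in F_K,\\ 2w(y),&y\in K-F_K.\end{cases}$$
Condition C2 follows from (β). For $S\subseteq K$ the total complexity of $G_i$ is
$$2w(S)+\bigl[\,w(F_K-S)+\rho(K)+(i-j)\,\bigr]. \tag{4}$$

Consider a text for $L$, and let $t$ be large enough that $F_L\subseteq S_t$. For the first grammar of $L$, the bracket in (4) equals $\rho(L)<1$. The best grammar is therefore the first grammar of a language $K$ that claims $S_t$ and has $\rho(K)\le\rho(L)$.

For large $t$, any language listed before $L$ that contains $S_t$ is a proper superset of $L$. It has a larger value of $\rho$, so it cannot be $K$. If $K$ is listed after $L$, then $F_K\subseteq L$ and (α) give $K\subseteq L$. Thus $K\subseteq L$ for all large $t$, which proves (b).

Moreover, $K=L$ whenever no proper sublanguage claims $S_t$. This happens infinitely often if the text is not hidden, which proves (c). By (a), grammars for proper sublanguages are guessed only finitely often, and the final assertion follows. ∎

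**Remark 3.1.** The last part of the proof works one text at a time. For any marking with properties (α) and (β), the measure (4) gives strong approach through every text that is not hidden.

**Remark 3.2.** The proof that (i) implies (ii) used only (b) and (c). Adequate markings therefore also characterize partial identification by arbitrary functions of the sample and the time. For classes of infinite languages listed without duplicates, they likewise determine when the guarantee of Kleinberg and Wei can be met without memory of order.

We turn to effective measures. The first step is to observe that Definition 1.2 accommodates every computable rule which fits the sample.

**Lemma 3.3.** *Let $\mathcal C$ be a class of drs. Some effective measure succeeds on $\mathcal C$ if and only if there is a partial computable function $M$ of the sample that succeeds on $\mathcal C$ and satisfies $S\subseteq L(M(S))$ for every sample $S$ of a language of $\mathcal C$.*

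**Proof.** The best grammar for a successful effective measure is such a function. Conversely, take any effective $c$ and let $\gamma$ be addition. For a sample $S\subseteq L(G)$, put $d(S,G)=1$ if $G=M(S)$, and $d(S,G)=c(M(S))+1$ otherwise. Put $d(\emptyset,G)=1$. The inclusion $S\subseteq L(G)$ is decidable and ensures that $M(S)$ is defined, so $d$ is effective. The unique best grammar is $M(S)$. ∎

Like the algorithm of Kleinberg and Wei, the next machine returns to a hypothesis when a competitor has just been contradicted. The hypothesis of the theorem allows it to recognize that moment from the sample alone.

**Theorem 3.4.** *Let $\mathcal C$ be a class of drs whose languages are infinite. If no difference $L_i-L_k$ consists of exactly one string, then some effective measure succeeds on $\mathcal C$.*

**Proof.** Let $S$ be a sample and $n=|S|$. Call $k$ a *rival* of $i$ if $k\le n$, $|S-L_k|\le1$, and $L_i-L_k$ contains a string of length at most $n$. Call $i$ *favored* if $i\le n$, $S\subseteq L_i$, and either $i$ has no rival or its least rival $k$ satisfies $|S-L_k|=1$.

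*Algorithm for $M$.* If some index is favored, guess $G_i$ for the least such $i$. Otherwise find the least $i_0$ with $S\subseteq L_{i_0}$. Among the $i\le\max(n,i_0)$ with $S\subseteq L_i$, choose the first for which $L_i$ has the fewest strings of length at most $n$, and guess $G_i$.

The guess always generates $S$, so (a) holds. Consider a text for a language $L$ with first index $j$. Since $L$ is infinite, $n$ tends to infinity.

We first show that an index $i$ with $L_i\ne L$ is eventually neither favored nor guessed. This is clear if $L\not\subseteq L_i$, so suppose $L\subsetneq L_i$. For large $t$ the index $j$ is a rival of $i$. Also, for large $t$ no $k\le j$ has $|S_t-L_k|=1$, because $L-L_k$ is empty or has at least two members. Thus $i$ is not favored. Nor is it chosen by the second clause of the algorithm, since $L_j$ eventually has fewer strings of length at most $n$. This proves (b).

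For (c) it now suffices to show that $j$ is favored infinitely often. Otherwise there is a $t_0$ such that, for all $t\ge t_0$, the index $j$ has a least rival $k_t$ and $S_t\subseteq L_{k_t}$. Choose $t\ge t_0$ so that $k=k_t$ is as small as possible. Since $L\not\subseteq L_k$, there is a first $t'>t$ with $S_{t'}\not\subseteq L_k$. Then $|S_{t'}-L_k|=1$, so $k$ is still a rival of $j$. By minimality $k_{t'}=k$, contradicting $S_{t'}\subseteq L_{k_{t'}}$. Lemma 3.3 completes the proof. ∎

**Remark 3.3.** Replace each language $L$ by $Lb\cup Lb'$, where $b$ and $b'$ are new letters. This removes all differences of size one. Theorem 3.4 therefore applies to the doubled versions of all infinite context-free languages, although they cannot be identified in the limit from text. Without the doubling, Theorem 4.2 will show that no measure succeeds even for the infinite finite state languages.

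## 4. DECIDING WHETHER A MEASURE EXISTS

Feldman illustrates the difficulty of positive data with a language that omits one string of $a$'s. We consider languages that omit $k$ of them.

Identify $n\in\mathbb N$ with $a^{n+1}$. For a finite set $D$ with largest element $m$, the language $\mathbb N-D$ has a finite state grammar with initial variable $Z_0$ and rules
$$Z_n\to aZ_{n+1}\ \ (n\le m),\qquad Z_{m+1}\to aZ_{m+1},\qquad Z_n\to a\ \ (n\le m+1,\ n\notin D).$$
Let $\mathcal D$ be a family of $k$-element sets, where $k\ge1$. The class $\mathcal C(\mathcal D)$ consists of these grammars for $D\in\mathcal D$, together with the two-rule grammar for $\mathbb N$. In order of length, the grammar for $\mathbb N$ comes first and the others follow in order of $\max D$. Only $\mathbb N$ has proper sublanguages in the class, so only its texts can be hidden. We write $F_D$ for $F_{\mathbb N-D}$.

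A *bound* is a function $h:\mathcal D\to\mathbb N$ with $h(D)\ge\max D$. An *escape* from $h$ is an infinite sequence $D_0,D_1,\ldots$ in $\mathcal D$ with two properties: $D_{n+1}$ arises from $D_n$ by replacing one element with a number greater than $h(D_n)$, and $\min D_n\to\infty$.

**Lemma 4.1.** *$\mathcal C(\mathcal D)$ has an adequate marking if and only if some bound has no escape. Moreover, for any bound $h$, every text hidden under the marking*
$$F_{\mathbb N}=\emptyset,\qquad F_D=[0,h(D)]-D \tag{5}$$
*computes an escape from $h$.*

**Proof.** Take a text hidden under (5). For large $t$, the sample $S_t$ is claimed by some $\mathbb N-D_t$. The set $D_t$ consists of the first $k$ numbers missing from $S_t$. It is therefore computable from the text, and $\min D_t\to\infty$.

Suppose that $D=D_t$ differs from $D'=D_{t+1}$. Since $F_D\subseteq S_{t+1}$ is disjoint from $D'$, every element of $D'-D$ exceeds $h(D)$. There is at least one such element, so $h(D')>\max D$. Hence $D-D'\subseteq F_{D'}\subseteq S_{t+1}$. But $D$ is disjoint from $S_t$, so $D-D'$ has just one element. Deleting consecutive repetitions from the sequence $D_t$ leaves an escape. This proves the second assertion, and with it the "if" part of the first.

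Conversely, take any marking and put $h(D)=\max(D\cup F_D)$. Suppose $D_0,D_1,\ldots$ is an escape from $h$, whose $n$th step replaces $x_n$ with $z_n$. The $z_n$ increase. Put $B_n=[0,z_n)-D_n$. Then
$$B_{n+1}=B_n\cup\{y:z_n<y<z_{n+1}\}\cup\{x_n\},$$
and the union of the $B_n$ is $\mathbb N$.

Form a text by listing $B_0$ and then, for each $n$, the numbers strictly between $z_n$ and $z_{n+1}$, followed by $x_n$. Every sample from $B_n$ up to, but not including, $B_{n+1}$ contains $F_{D_n}$ and avoids $D_n$. The text is hidden, so the marking is not adequate. ∎

**Theorem 4.2.** *If $k=1$, some measure succeeds on $\mathcal C(\mathcal D)$ if and only if $\mathcal D$ is finite. If $k=2$, some measure succeeds if and only if the graph with edge set $\mathcal D$ has no nonempty subgraph in which every vertex has infinite degree.*

**Proof.** We use Theorem 3.2 and Lemma 4.1. An infinite family of singletons has an escape from every bound, and a finite family has none.

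Let $k=2$, and suppose there is a subgraph of the stated kind. Begin with any of its edges. Repeatedly replace the smaller end with a sufficiently large neighbor, in the subgraph, of the larger end. This gives an escape from any bound.

Suppose there is no such subgraph. By transfinite recursion we can remove all the vertices one at a time, always choosing one with finitely many neighbors remaining. This gives a well-ordering in which each vertex has finitely many later neighbors. Let $h(D)$ be at least as large as both ends of $D$ and all their later neighbors.

In an escape from $h$, let $v_n$ be the vertex retained at step $n$ and $z_n$ the new vertex. Then $z_n$ precedes $v_n$ in the well-ordering, and $v_{n+1}$ is either $v_n$ or $z_n$. So $v_n$ is eventually constant, contrary to $\min D_n\to\infty$. ∎

**Remark 4.1.** Feldman defines a machine as a function of the sample, but the machines of his Theorems 2.3 and 2.7 keep priority counters, a device he attributes to M. Blum. By Theorem 3.2, the case $k=1$ shows that some such memory is indispensable. Access to the time $t$ cannot replace it.

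In the remaining results a class is specified by a program that lists it and, for drs, a program that decides membership. Being a valid specification is an arithmetical property. Completeness refers to many-one reductions. We use three classical facts (Rogers, 1967, Chapter 16).

1. For each $\Pi^1_1$ set $E$ there are uniformly computable trees $U_e$ of finite sequences of numbers, such that $e\in E$ exactly when $U_e$ has no infinite branch.
2. Some computable tree has an infinite branch but no hyperarithmetical one.
3. A $\Pi^1_1$ predicate remains $\Pi^1_1$ under quantification over numbers, and under existential quantification over hyperarithmetical functions.

Fix a computable bijection $\sigma\mapsto\langle\sigma\rangle$ from finite sequences of numbers onto $\{2,3,\ldots\}$ in which each sequence receives a larger number than its proper prefixes.

**Theorem 4.3.** *The problem of whether some effective measure succeeds on a given class of drs is $\Pi^1_1$-complete. It is already $\Pi^1_1$-hard for the classes $\mathcal C(\mathcal D)$ with $k=2$, and the hardness persists if the measure is required to be additive or is allowed to be noneffective.*

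**Proof.** By Lemma 3.3 the problem asks for a program that satisfies an arithmetical condition on every text. It is therefore $\Pi^1_1$.

Let $U$ be a computable tree. We may suppose that it contains all sequences of length at most one. Regard numbers as codes for pairs, and let $U^*$ consist of the sequences whose first coordinates form a node of $U$. Let $\mathcal D$ be the decidable set of all $\{\langle\sigma\rangle,\langle\tau\rangle\}$ such that $\tau$ is a child of $\sigma$ in $U^*$.

If $U$ has an infinite branch, the nodes of $U^*$ lying over it form a subgraph with all degrees infinite. By Theorem 4.2 no measure succeeds.

For the other direction take $h(D)=\max D$. The marking (5) satisfies (α), because the sets $D$ are listed in order of their largest elements. It also satisfies (β). Put $\rho(\mathbb N)=2/3$, and $\rho(K)=1/3$ for the other languages. The measure (4) is then effective and additive. By Remark 3.1 and Lemma 4.1, any text on which it fails computes an escape from $h$.

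In such an escape each new vertex has a larger number than the retained vertex, and so is its child. The retained vertex changes infinitely often, always to one of its children. The escape therefore computes an infinite branch of $U^*$, and hence one of $U$. If $U$ has no infinite branch, the measure succeeds. ∎

For $k=2$ the condition in Theorem 4.2 is itself $\Pi^1_1$. The problem for arbitrary measures on these classes is thus $\Pi^1_1$-complete as well.

**Corollary 4.4.** *There is an effective class of finite state grammars for which an effective additive measure gives strong approach through every hyperarithmetical text, although no function of the sample and the time does so through every text.*

**Proof.** Apply the preceding construction to the tree in fact 2. A text on which the measure fails computes a branch, so it is not hyperarithmetical. The last assertion follows from Theorems 4.2 and 3.2. ∎

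Dropping effectiveness makes the general problem harder. Consider games in which players I and II alternately choose numbers $m_0,r_0,m_1,r_1,\ldots$. Given a $\Pi^0_2$ relation $Q$, let II win the $e$th game when $Q(e,\text{play})$ holds. One of the players always has a winning strategy (Wolfe, 1955). The sets
$$\{e:\text{I has a winning strategy in the }e\text{th game}\}$$
are the *$\Sigma^0_2$ game sets*. They include all $\Pi^1_1$ and all $\Sigma^1_1$ sets, since either player can be required to build a branch of a tree. They are closed under intersection, since II can be allowed to choose the game.

By a theorem of Solovay these are the $\Sigma^1_1$-inductive sets (see Moschovakis, 1980). The closest precedent for the next theorem is due to Saint Raymond (2006). He showed that the trees whose branches fail to majorize some function form a complete set for the corresponding class of sets of reals. Our proof also passes through a question of domination, but does not depend on his result.

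**Theorem 4.5.** *The problem of whether some measure succeeds on a given effective class of grs is a complete $\Sigma^0_2$ game set. It is already complete for the classes $\mathcal C(\mathcal D)$ with $\mathcal D$ a decidable family of triples.*

**Proof.** By Theorem 3.2 the question is whether an adequate marking exists.

*Upper bound.* Interpret I's move $m_j$ as marking the index $j$ with the strings of $L_j$ of length at most $m_j$. Read II's moves modulo 2, as a unary code for an index $i$ followed by triples $(B_n,j_n,v_n)$. Player II wins if he codes infinitely many triples, the finite sets $B_n$ grow by one string at a time and have union $L_i$, and for every $n$:

- $B_n\subseteq L_{j_n}\subseteq L_i$ and $v_n\in L_i-L_{j_n}$;
- every string of $L_{j_n}$ of length at most $m_{j_n}$ belongs to $B_n$.

The languages are uniformly recursively enumerable, so this condition is $\Pi^0_2$. It says that II has exhibited a hidden text.

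An adequate marking exists exactly when some fixed sequence $(m_j)$ defeats every reply. Indeed, given an adequate marking, take $m_j$ to be at least the length of each string in $F_{L_j}$. Given such a sequence, mark each language as its first index is marked.

A fixed sequence that defeats every reply is a winning strategy. Conversely, suppose I has any winning strategy. Let $m_j^*$ be the largest value of $m_j$ it prescribes against the $2^j$ possible sequences of bits. Decreasing the $m_j$ only helps II. A sequence of bits that won against $(m_j^*)$ would therefore win against the strategy too. So $(m_j^*)$ defeats every reply, and the upper bound follows.

*Lower bound, first step.* Write $x|n$ for the first $n$ terms of $x\in\mathbb N^{\mathbb N}$. Call $W\subseteq\mathbb N^{\mathbb N}$ *avoidable* if there is a function $q$ from finite sequences to numbers such that no $x\in W$ satisfies
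$$x(n)\ge q(x|n)\quad\text{for all large }n. \tag{6}$$
Given $Q$, we construct uniformly $\Pi^0_2$ sets $W_e$ such that $W_e$ is avoidable exactly when I has a winning strategy in the $e$th game.

A *table* is a function from finite sequences to numbers that vanishes outside a finite set. List the tables effectively as $R_0,R_1,\ldots$, with each occurring infinitely often. Write $x=(n_0,u_0,n_1,u_1,\ldots)$. An *$s$-play of $x$* is a play in which
$$m_j\le n_{s+j}\quad\text{and}\quad r_j=R_{u_{s+j}}(m_0,\ldots,m_j)\qquad\text{for all }j.$$
Let $W_e$ consist of those $x$ for which II wins every $s$-play, for every $s$.

The plays won by II form an intersection of uniformly effectively open sets $O_l$. The $s$-plays of $x$ are the branches of a finitely branching tree whose levels can be computed from $x$. By König's lemma, if all of them lie in $O_l$, this can be verified at a finite level. Hence $W_e$ is $\Pi^0_2$, uniformly in $e$.

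Suppose II has a winning strategy, and let $q$ be given. Choose the terms of $x$ in order, each large enough to satisfy (6). In choosing $u_j$, also make $R_{u_j}$ agree with the strategy on all sequences of length at most $j+1$ with entries at most $\max(n_0,\ldots,n_j)$. Every $s$-play then follows the strategy, so $x\in W_e$. Thus $W_e$ is not avoidable.

Suppose I has a winning strategy. For $\sigma=(n_0,u_0,\ldots,n_{j-1},u_{j-1})$ and $s\le j$, run that strategy for $j-s$ rounds against the successive tables $R_{u_s},\ldots,R_{u_{j-1}}$, and note its next move. Let $q(\sigma)$ be the largest of these $j+1$ moves, and let $q$ vanish on sequences of odd length. If $x(n)\ge q(x|n)$ for all $n\ge2s$, then the play of the strategy against $R_{u_s},R_{u_{s+1}},\ldots$ is an $s$-play of $x$ won by I. Thus $x\notin W_e$, and $W_e$ is avoidable. By Wolfe's theorem these two cases are exhaustive.

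*Lower bound, second step.* Since $W_e$ is $\Pi^0_2$, there is a set $Y_e$ of finite sequences, decidable uniformly in $e$, such that $x\in W_e$ exactly when infinitely many prefixes of $x$ lie in $Y_e$.

Assign a triple $D_\sigma$ to each finite sequence, beginning with $\{0,1,2\}$ for the empty sequence. Obtain a pair $P_\sigma$ from $D_\sigma$ by deleting its least element if $\sigma\in Y_e$, and its middle element otherwise. For each child $\sigma m$ of $\sigma$, put
$$D_{\sigma m}=P_\sigma\cup\{\langle\sigma m\rangle\}.$$
The largest element of $D_\sigma$ is $\langle\sigma\rangle$, so the family $\mathcal D$ of these triples is decidable uniformly in $e$. For nonempty $\sigma$, the middle element is the number of the parent of $\sigma$. Along a branch, the least element increases precisely on leaving a node of $Y_e$. Hence
$$\min D_{x|n}\to\infty\quad\text{if and only if}\quad x\in W_e. \tag{7}$$
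By Lemma 4.1, it remains to show that $W_e$ is avoidable exactly when some bound has no escape.

Suppose $W_e$ is not avoidable, and let $h$ be a bound. Choose $q(\sigma)$ so that $\langle\sigma m\rangle>h(D_\sigma)$ for all $m\ge q(\sigma)$. Some $x\in W_e$ satisfies (6). By (7), a tail of the sequence $D_{x|n}$ is an escape from $h$.

Suppose instead that $q$ shows $W_e$ to be avoidable. Let $h(D_\sigma)$ be the largest of $\langle\sigma\rangle$ and the numbers $\langle\sigma m\rangle$ with $m<q(\sigma)$. Assume there is an escape from $h$, and consider one of its steps, from $D_\sigma$ to $D_\tau$.

The new element is $\langle\tau\rangle>2$, so $\tau$ has a parent $\pi$, and $P_\pi\subseteq D_\sigma$. The larger member of $P_\pi$ is $\langle\pi\rangle$, and it must be the largest or the middle element of $D_\sigma$. Thus $\tau$ is either a child of $\sigma$ or a sibling of $\sigma$ with a larger number.

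A step to a sibling leaves the least element unchanged, so there are infinitely many steps to children. The nodes from which these steps begin are consecutive prefixes of an infinite sequence $x$, and $x\in W_e$ by (7). For large $n$, the node $x|(n+1)$ was reached from $x|n$ by one step to a child followed by steps to larger siblings. Therefore $\langle x|(n+1)\rangle>h(D_{x|n})$, and so $x(n)\ge q(x|n)$. This contradicts the choice of $q$. ∎

**Corollary 4.6.** *There is an effective class of finite state grammars on which an additive measure succeeds, but on which no hyperarithmetical function of the sample and the time succeeds.*

**Proof.** By fact 3, the existence of a successful hyperarithmetical function is a $\Pi^1_1$ property of the specification. If the corollary were false, Theorems 3.2 and 4.5 would make every $\Sigma^0_2$ game set $\Pi^1_1$. In particular every $\Sigma^1_1$ set would be $\Pi^1_1$, which is false. ∎

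Choosing the best grammar is thus compatible with strong approachability well beyond the identifiable classes. For positive data, however, the boundary has no arithmetical description of the kind Angluin's criterion provides. Two questions remain open here. We do not know whether every class of drs with a successful effective measure has one that is both effective and additive. Nor do we know exactly which oracles compute a combining function satisfying Corollary 2.2 for all the grs.
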